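\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\mathrm{poly}}
\begin{document}

\title{A Branching Algorithm for Riemannian Projection onto Polyhedra and the Complexity of Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how hard it is to find the positive definite matrix that satisfies given similarity and dissimilarity constraints and is nearest to a prior in the affine-invariant Riemannian distance. The answer is governed by the distance $r$ from the prior to the solution. High-accuracy solutions can be found in polynomial time for $r\le\sqrt2$, and finding them is NP-hard for every fixed $r>\sqrt2$. Beyond this threshold, we give a deterministic algorithm that reaches the global optimum within $\eps$ in time $(e^r/\eps)^{O(r^5e^{2r})}$ times a polynomial in the input size. The exponent depends on neither the dimension nor the number of constraints. Under the Exponential Time Hypothesis, it is optimal up to a polynomial factor in $r$, and even a constant-factor approximation needs time $\exp(e^{(2-o(1))r})$.
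\end{abstract}

\section{Introduction}
A standard way to learn a Mahalanobis metric is to move a prior matrix $W_0$ as little as possible until similar samples are close and dissimilar samples are far apart \cite{itml}. Wang, Zhu, Ma and Qi \cite{source} treat this as constrained optimization on the Riemannian manifold of positive definite matrices. Their convergence theorem uses the Riemannian distance $d$, but their application puts the LogDet divergence in place of $d^2$. What happens if the Riemannian distance
\[
d(W,W_0)=\|\log(W_0^{-1/2}WW_0^{-1/2})\|_F
\]
is kept?

The objective is then convex along geodesics but not along straight lines, while the feasible set is convex along straight lines but not along geodesics. Neither theory of convex optimization applies.

The distance is invariant under congruence, so we use coordinates in which $W_0=I$ and write $d(W)=\|\log W\|_F$. We study the general problem
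\begin{equation}
d_*=\min\{d(W):W\in K,\ W\succ0\},\label{eq:main}
\end{equation}
where $K$ is a polyhedron of symmetric $n\times n$ matrices.

\subsection{Previous Works}
Davis et al. obtained a convex problem by using the LogDet divergence \cite{itml}. Zadeh et al. obtained a geodesically convex one by changing the treatment of dissimilar pairs \cite{gmml}. Riemannian projection is well understood for geodesically convex targets \cite{lim,li}. Wang reduced many matrix nearness problems with orthogonally invariant constraints to problems about eigenvalues \cite{wang}. Pairwise constraints have neither property. Nguyen et al. used the geodesic convexity of Riemannian balls \cite{nguyen}, and Yue et al. showed by example that these balls can be nonconvex in the ordinary sense \cite{yue}. Kl\'en studied the analogous convexity question for quasihyperbolic balls \cite{klen}.

For quadratic programs, Pardalos and Vavasis proved that one concave direction causes NP-hardness \cite{pv}. Our first reduction follows their idea and Matsui's \cite{matsui}: a polytope projects onto a region touching a parabola at exponentially many points. Vavasis gave an approximation scheme for a fixed number of concave directions \cite{vavasis}. It searches a fixed subspace, whereas the concave directions of $d^2$ rotate with $W$. Enumerating a net in a leading eigenspace is familiar from work on unique games \cite{abs}. Our second reduction is related to hardness results for low-rank semidefinite completion \cite{hardt,ch}. We know of no earlier complexity classification of (\ref{eq:main}).

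\subsection{Our Contributions}
We give a fully polynomial approximation scheme for (\ref{eq:main}) at every fixed radius (Theorem 1). Its basis is a dimension-free inequality, which bounds the failure of convexity between two matrices using only the leading eigenspaces of one of them. For metric learning, we locate the exact threshold between polynomial time and NP-hardness (Theorem 2). We then show that the factor $e^{2r}$ in the exponent of the scheme is necessary (Theorem 3).

\section{Notation and Preliminaries}
We write $\langle X,W\rangle=\tr(XW)$ for symmetric matrices. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_1$. Scalar functions act on matrices through their eigenvalues, and logarithms are natural. Let $B_r=\{W\succ0:d(W)\le r\}$. Every $W\in B_r$ satisfies
\begin{equation}
e^{-r}I\preceq W\preceq e^rI,\qquad\|W-I\|\le e^r-1,\label{eq:ball}
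\end{equation}
the latter because $|e^t-1|\le|t|(e^r-1)/r$ for $|t|\le r$.

The polyhedron $K$ is given by rational inequalities of total bit length $S\ge n$. The Frobenius projection $\Pi$ onto $K$ is a convex quadratic program, solvable exactly in polynomial time \cite{ktk}. For $0<\eps\le1/2$, an \emph{$\eps$-solution} is a rational $W\in K$ with $W\succ0$ and $d(W)\le d_*+\eps$. We put $d_*=\infty$ for infeasible problems. Running times count bit operations.

If $X=\sum_is_iu_iu_i^\top$ and $W=\sum_jt_jv_jv_j^\top$ are spectral decompositions, then
\[
\langle g(X),h(W)\rangle=\sum_{i,j}(u_i^\top v_j)^2g(s_i)h(t_j).
\]
Hence a scalar inequality $\sum_mg_m(s)h_m(t)\ge0$ implies $\sum_m\langle g_m(X),h_m(W)\rangle\ge0$. This is \emph{Klein's inequality}. In particular,
\[
D_\theta(X,W)=\tr\theta(X)-\tr\theta(W)-\langle\theta'(W),X-W\rangle
\]
is nonnegative for convex $\theta\in C^1$. Scalar Lipschitz bounds also carry over to the Frobenius norm, so $d$ is $\lambda^{-1}$-Lipschitz on $\{W\succeq\lambda I\}$.

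The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, 3-SAT with $N$ variables cannot be decided in time $2^{c_0N}\poly(N)$. It also excludes time $2^{o(M)}$ for formulas with $M$ clauses \cite{ipz}.

\section{The Algorithm}
\textbf{Assumption 1}. A number $r$ with $d_*\le r$ is given.

In this section and Appendices A and B, we round $r$ up to a positive integer. Put
\[
L=\lceil e^r\rceil,\qquad\mu=L^{-2},\qquad\beta=2L^3,\qquad\eta=\frac1{2\beta},\qquad\gamma=\frac{\mu}{4480r^4}.
\]
Let $f\in C^1(\mathbb R)$ equal $\log^2t$ on $[1/L,L]$ and satisfy $f''=\mu$ outside this interval. For symmetric $W$, let $V_k$ consist of the first $k$ columns of an orthonormal eigenbasis, in order of decreasing eigenvalue. Let $\mathcal N_k$ be a $1/4$-net of the unit sphere of $\mathbb R^k$ with $e^{O(k)}$ points. One can take the normalized nonzero points of $(4\sqrt k)^{-1}\mathbb Z^k$ of norm at most 2.

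Algorithm 1 grows a tree. A node $(W,\rho)$ represents the guess that a minimizer lies within Frobenius distance $\rho$ of $W$. We will show that a correct guess can always be improved, either by a gradient step or by a rank-one correction. Corrections in larger eigenspaces need more branches, but they also shrink $\rho$ more.

\begin{algorithm}
\caption{Projected Gradient with Spectral Branching}
\begin{algorithmic}
\STATE 1. Create the root $(I,L-1)$.
\STATE 2. For every node $(W,\rho)$ with $\rho>\eps/(4L)$ and $\|W-I\|\le2L$, create the children
\begin{align}
&\Big(\Pi\big(W-\eta f'(W)\big),\ \ \rho\sqrt{1-\eta\mu/4}\Big),\label{eq:grad}\\
&\Big(W\pm\tfrac12\rho\sqrt{k\gamma}\,V_kzz^\top V_k^\top,\ \ \rho\sqrt{1-k\gamma/8}\Big),\label{eq:corr}
\end{align}
where (\ref{eq:corr}) ranges over both signs, $1\le k\le\min(n,1/\gamma)$ and $z\in\mathcal N_k$.
\STATE 3. Compute $\Pi(W)$ at every leaf. Among those with $\Pi(W)\succeq I/(2L)$, return one with the least value of $d$, evaluated within $\eps/4$.
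\end{algorithmic}
\end{algorithm}

\textbf{Theorem 1}. Under Assumption 1, Algorithm 1 can be implemented to return an $\eps$-solution of (\ref{eq:main}) in time
\[
(e^r/\eps)^{O(r^5e^{2r})}\,\poly(S).
\]
The implied constant and the polynomial are absolute.

Appendix A contains the proof. The tree approximates all minimizers at once, which has a geometric consequence.

\textbf{Corollary 1}. (Dimension of the Solution Set) Under Assumption 1, the set of minimizers of (\ref{eq:main}) has upper box dimension $O(r^5e^{2r})$, whatever $n$ and $K$ are. For all large $r$, there is a half-space $K$ with $d_*\le r$ for which this dimension is $\Omega(e^{2r}/r^2)$.

Appendix B contains the proof.

\section{Application in Metric Learning}
\subsection{Metric Learning Problem Formulation}
Let the vectors $a_i\in\mathbb Q^n$ be differences of sample pairs, and let $u_i,l_i$ be positive rationals. The problem is
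\begin{equation}
\min_{W\succ0}d(W)\quad\text{s.t.}\quad a_i^\top Wa_i\le u_i\ \ (i\in C^+),\qquad a_i^\top Wa_i\ge l_i\ \ (i\in C^-).\label{eq:ml}
\end{equation}
Theorem 1 applies directly. In \cite{source}, there are two common bounds $u<l$, and all pairs of a labelled sample are constrained. Appendix F shows that our lower bounds hold in that format too, if the number of classes is unrestricted.

Minimizing a Lagrangian does not solve (\ref{eq:ml}). Up to a constant, the Lagrangian for $d^2$ is $d^2(W)+\langle A,W\rangle$, where $A$ depends on the multipliers. If $v^\top Av<0$, it is unbounded below along $I+tvv^\top$, even after a Riemannian proximal term is added. If $A\succeq0$, its minimizer satisfies $2W^{-1}\log W=-A$, so $W\preceq I$. Such a matrix violates every dissimilarity constraint that the prior violates.

\subsection{The Threshold for Polynomial Time}
\textbf{Theorem 2}.
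\begin{itemize}
\item[(a)] For $n\ge2$, the ball $B_r$ is convex in the ordinary sense if and only if $r\le\sqrt2$. If $d_*\le\sqrt2$, an $\eps$-solution of (\ref{eq:main}) can be found in time $\poly(S,\log(1/\eps))$.
\item[(b)] Fix any rational $r>\sqrt2$. Deciding whether $d_*\le r$ in (\ref{eq:ml}) is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds $\eps$-solutions of (\ref{eq:ml}) under Assumption 1 in time $\poly(S,\log(1/\eps))$.
\end{itemize}

Appendices C and D contain the proofs.

\subsection{Optimality of the Running Time}
\textbf{Theorem 3}. Assume ETH.
\begin{itemize}
\item[(a)] There is $c>0$ such that, for each fixed rational $r>\sqrt2$, no algorithm finds $\eps$-solutions of (\ref{eq:ml}) under Assumption 1 in time $(1/\eps)^{ce^{2r}/r}\poly(S)$.
\item[(b)] Fix $C\ge1$ and $0<\tau<1$, and let $r$ be part of the input. No algorithm distinguishes $d_*\le r$ from $d_*>Cr$ in (\ref{eq:ml}) in time $\exp(e^{(2-\tau)r})\poly(S)$.
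\end{itemize}

Appendices D and E contain the proofs. The second reduction also shows, without ETH, that approximating $d_*$ within any constant factor is NP-hard.

Under ETH, the best exponent of $1/\eps$ at radius $r>\sqrt2$ therefore lies between $\Omega(e^{2r}/r)$ and $O(r^5e^{2r})$. A fixed additive error and a fixed multiplicative error have the same cost in $r$, namely $\exp(e^{(2+o(1))r})$.

\section{Conclusion}
With the Riemannian distance, metric learning reduces to convex optimization up to radius $\sqrt2$ and is NP-hard beyond it. At every fixed radius it still has a fully polynomial approximation scheme, whose exponent we have determined up to a factor $O(r^6)$ under ETH. These are worst-case results, and the constants of Algorithm 1 are too large for practical use. The exact power of $r$ in the exponent remains open.

\section{Appendix}
\subsection{Proof of Theorem 1}
Put $F(W)=\tr f(W)$. The function $f$ decreases to $f(1)=0$ and then increases. Also $f''\le2(1+\log L)L^2\le\beta$ almost everywhere. A matrix with an eigenvalue outside $[1/L,L]$ has $F>r^2$ and lies outside $B_r$. On all other matrices $F=d^2$. So the minimizers of $F$ on $K$ are exactly those of (\ref{eq:main}). Fix one of them, $X$, and note that $F(X)\le r^2$.

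For any symmetric $W$, define
\[
E_k=V_k^\top(X-W)V_k,\qquad\delta=\max_{1\le k\le n}\frac{\|E_k\|_{\op}}{\sqrt k}.
\]

\textbf{Lemma 1}. If $\delta\le1/(12r)$, then
\[
D_f(X,W)\ge\frac\mu2\|X-W\|^2-560r^2F(W)\delta^2.
\]

\emph{Proof.} \textbf{(1) Few eigenvalues are large.} Let $\nu(Y)$ count the eigenvalues of $Y$ above $\sqrt e$. Since $f(\sqrt e)=1/4$, we have $\nu(Y)\le4F(Y)$.

Suppose that $\nu(W)\ge k:=16r^2$. The $k$-th largest eigenvalue of $X$ is at most $e^{1/4}$, because $F(X)\le r^2$. By Cauchy interlacing, so is the least eigenvalue of $V_k^\top XV_k$. But $V_k^\top WV_k\succeq\sqrt e\,I$. Thus $\|E_k\|_{\op}\ge e^{1/2}-e^{1/4}>1/3$, which contradicts $\delta\le1/(12r)$. Therefore
\begin{equation}
\nu(W)+\nu(X)\le20r^2.\label{eq:nu}
\end{equation}

\textbf{(2) We split $f$ into layers.} Let $h(t)=f'(t)-\mu(t-1)$. It is constant on each side of $[1/L,L]$. Inside this interval $\mu\le t^{-2}$, so
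\[
h'(t)\ge\frac{1-2\log t}{t^2}\ge-\frac{\log^2t}{t^2}.
\]
In particular, $h$ is nondecreasing on $(-\infty,\sqrt e]$, with $h(1)=0$. On $[1,L]$, the inequality $\log t\ge(t-1)/t$ gives $(\log t)/t\le h(t)\le2(\log t)/t$. Hence on $[1,\infty)$,
\begin{equation}
0\le h<1,\qquad h^2\le4f,\qquad h'\ge-h^2\ \text{a.e.}\label{eq:h}
\end{equation}
Define $\theta_0,\theta_1,\ldots$ by $\theta_j(1)=0$ and
\[
\theta_0'=\min(h,0),\qquad\theta_j'=\min\{(h-2^{-j})_+,2^{-j}\}\quad(j\ge1).
\]
Then $f(t)=\frac\mu2(t-1)^2+\sum_{j\ge0}\theta_j(t)$, and the differentiated series converges uniformly. The function $\theta_0$ is convex. For $j\ge1$, the function $\theta_j$ is nonnegative and nondecreasing. Its second derivative is nonnegative below $\sqrt e$, and at least $-4^{1-j}$ above $\sqrt e$ by (\ref{eq:h}). So $\theta_j+4^{1-j}\psi$ is convex, where $\psi(t)=\frac12(t-\sqrt e)_+^2$.

\textbf{(3) We bound one layer.} Fix $j\ge1$. Let $k=k_j$ count the eigenvalues of $W$ at which $\theta_j>0$. These are the $k$ largest, and both $\theta_j$ and $\theta_j'$ vanish at the others. If $k=0$, then $D_{\theta_j}(X,W)=\tr\theta_j(X)\ge0$.

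Otherwise put $A=V_k^\top WV_k$ and $A'=V_k^\top XV_k$. We have $\tr\theta_j(W)=\tr\theta_j(A)$ and $\langle\theta_j'(W),X-W\rangle=\langle\theta_j'(A),E_k\rangle$. Since $\theta_j$ is nonnegative and nondecreasing, interlacing gives $\tr\theta_j(X)\ge\tr\theta_j(A')$. Therefore
\[
D_{\theta_j}(X,W)\ge D_{\theta_j}(A',A)\ge-4^{1-j}D_\psi(A',A).
\]
The matrix $G=\psi'(A')-\psi'(A)$ has rank at most $20r^2$, by interlacing and (\ref{eq:nu}). Since $\psi'$ is nondecreasing and 1-Lipschitz, Klein's inequality gives
\[
\|G\|^2\le\langle G,E_k\rangle\le\sqrt{20}\,r\,\|G\|\,\|E_k\|_{\op}.
\]
Consequently,
\[
D_\psi(A',A)\le D_\psi(A',A)+D_\psi(A,A')=\langle G,E_k\rangle\le20r^2k\delta^2.
\]
In both cases, $D_{\theta_j}(X,W)\ge-80r^2\delta^2\,4^{-j}k_j$.

\textbf{(4) We sum the layers.} If $\theta_j(\lambda)>0$, then $h(t)>2^{-j}$ for some $t\le\lambda$. So either $\lambda>\sqrt e$ or $h(\lambda)>2^{-j}$. Summing over the eigenvalues $\lambda$ of $W$ and using (\ref{eq:h}),
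\[
\sum_{j\ge1}4^{-j}k_j\le\frac13\nu(W)+\frac43\sum_\lambda(h(\lambda)_+)^2\le\Big(\frac43+\frac{16}3\Big)F(W)\le7F(W).
\]
Together with $D_{\theta_0}\ge0$, this proves the lemma. \hfill$\square$

\textbf{Lemma 2}. Suppose that $\|W-X\|\le\rho\le L$. Then either the matrix $W^+$ in (\ref{eq:grad}) satisfies $\|W^+-X\|^2\le(1-\eta\mu/2)\rho^2$, or some matrix $W^+$ in (\ref{eq:corr}) satisfies $\|W^+-X\|^2\le(1-k\gamma/4)\rho^2$.

\emph{Proof.} First suppose that $\delta^2>\gamma\rho^2$. Choose $k$ with $\|E_k\|_{\op}>\rho\sqrt{k\gamma}$. Since $\|E_k\|_{\op}\le\rho$, we have $k<1/\gamma$. Put $\sigma=\frac12\rho\sqrt{k\gamma}$. A net point $z$ within $1/4$ of an extreme eigenvector satisfies $|z^\top E_kz|\ge\frac12\|E_k\|_{\op}\ge\sigma$. With the appropriate sign,
\[
\|W^+-X\|^2\le\rho^2-2\sigma^2+\sigma^2=(1-k\gamma/4)\rho^2.
\]

Now suppose that $\delta^2\le\gamma\rho^2$. Then $\delta^2\le1/(4480r^4)$, so Lemma 1 applies. Take $W^+$ from (\ref{eq:grad}) and put
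\[
Q=2\big(F(W^+)-F(X)\big)+\beta\|W^+-W\|^2.
\]
We have $Q\ge0$ because $W^+\in K$. The projection inequality gives
\[
\|W^+-X\|^2\le\|W-X\|^2-\|W^+-W\|^2+2\eta\langle f'(W),X-W^+\rangle.
\]
The inner product equals $F(X)-F(W^+)-D_f(X,W)+D_f(W^+,W)$, and $D_f(W^+,W)\le\frac\beta2\|W^+-W\|^2$. Since $\eta\beta=1/2$,
\begin{equation}
\|W^+-X\|^2\le\|W-X\|^2-\eta Q-2\eta D_f(X,W).\label{eq:step}
\end{equation}
From $f\ge0$ and $f''\le\beta$ we get $(f')^2\le2\beta f$, and then $f(s)\le2f(t)+\beta(s-t)^2$. Klein's inequality yields $F(W)\le2r^2+Q$. Insert this and Lemma 1 into (\ref{eq:step}). As $1120r^2\delta^2\le1$, the terms containing $Q$ have nonpositive sum. Hence
\[
\|W^+-X\|^2\le(1-\eta\mu)\rho^2+2240\eta r^4\delta^2\le(1-\eta\mu/2)\rho^2.
\]
This proves the lemma. \hfill$\square$

\emph{Correctness.} Call a node good if $\|W-X\|\le\rho$. By (\ref{eq:ball}), the root is good and every good node has $\|W-I\|\le2L$. By Lemma 2, a good node with $\rho>\eps/(4L)$ has a good child. So some leaf satisfies $\|\Pi(W)-X\|\le\|W-X\|\le\eps/(4L)$. Then $\Pi(W)\succeq I/(2L)$ and $d(\Pi(W))\le d_*+\eps/2$. Step 3 therefore returns an $\eps$-solution.

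\emph{Size of the tree.} Choose an absolute constant $c_1$ with $2|\mathcal N_k|\le e^{c_1k}$, and put
\[
\alpha=\frac8\gamma\Big(c_1+\log\frac8{\eta\mu}\Big)=O(r^5e^{2r}).
\]
Give each node the weight $\rho^{2\alpha}$. The total weight of its children, divided by its own weight, is at most
\[
\Big(1-\frac{\eta\mu}4\Big)^\alpha+\sum_{k\ge1}e^{c_1k-k\gamma\alpha/8}\le1-\frac{\eta\mu}4+\sum_{k\ge1}\Big(\frac{\eta\mu}8\Big)^k\le1.
\]
Every node has $\rho\ge\eps/(8L)$, so there are at most $(8L^2/\eps)^{2\alpha}$ leaves. The depth is at most $e^{O(r)}\log(1/\eps)$.

\emph{Finite precision.} Store $\rho^2$ exactly and round each new matrix to a grid of mesh $\xi/n$. At each expanded node, Jacobi's method supplies an eigendecomposition of some $\widetilde W$ with $\|\widetilde W-W\|\le\xi$, to the required precision, in time $\poly(n,r,\log(1/\xi))$. Compute the children from $\widetilde W$, and apply Lemma 2 to $(\widetilde W,\rho+\xi)$. The child supplied by the lemma differs from the computed one by $O(\xi)$. The radii in (\ref{eq:grad}) and (\ref{eq:corr}) exceed those in Lemma 2 by at least $\eps e^{-O(r)}$. So a suitable $\xi=\eps e^{-O(r)}$ preserves a good child.

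All projections are exact and have inputs of polynomial length in $S$, $r$ and $\log(1/\eps)$. The output is thus exactly feasible, and the time bound follows. \hfill$\square$

\subsection{Proof of Corollary 1}
The tree does not depend on $X$. Hence $(8L^2/\eps)^{2\alpha}$ balls of radius $\eps$ cover all minimizers, and the dimension is at most $2\alpha$.

For the lower bound, put $\ell=\lfloor e^r\rfloor-1$, $n=\lfloor\ell^2/(9r^2)\rfloor$ and $K=\{W:\tr W\ge n+\ell\}$. For large $r$ we have $n\ge\ell$. The matrix $\diag(1+\ell,1,\ldots,1)$ shows that $d_*\le r$. A multiple of $I$ in $K$ has
\[
d\ge\sqrt n\log(1+\ell/n)\ge\ell/(2\sqrt n)>r.
\]
So a minimizer is not a multiple of $I$. Its orbit under orthogonal conjugation consists of minimizers and has dimension at least $n-1$. \hfill$\square$

\subsection{Proof of Theorem 2(a)}
\textbf{(1) Convexity.} Let $\Phi(x)=\sum_i\log^2x_i$ on the positive orthant. Consider a line through $x$ with direction $(x_iv_i)_i$, where $\|v\|=1$, and put $t_i=\log x_i$. The first two derivatives of $\Phi$ along it are $2\sum_it_iv_i$ and $2-2\sum_it_iv_i^2$. Let $m=(\min_iv_i+\max_iv_i)/2$, so that $|v_i-m|\le1/\sqrt2$. If the first derivative vanishes, then
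\[
\sum_it_iv_i^2=\sum_it_iv_i(v_i-m)\le\|t\|/\sqrt2.
\]
So $\Phi$ has no local maximum along a line at a point where $\Phi<2$.

Suppose that $\Phi(x),\Phi(y)\le r^2<2$. For $0\le s\le1$, let $M(s)$ be the maximum of $\Phi$ on the segment between the coordinatewise powers $x^s$ and $y^s$. It is continuous, and $M(0)=0$. If $M(1)>r^2$, then $r^2<M(s)<2$ for some $s$. This maximum is attained inside the segment, which is impossible. Thus $\{\Phi\le r^2\}$ is convex, and taking a closure covers $r=\sqrt2$.

Davis's theorem says that a convex permutation-invariant function of the eigenvalues is a convex function of the matrix \cite{davis}. Applied to the Euclidean distance from $\{\Phi\le r^2\}$, it shows that $B_r$ is convex.

If $r>\sqrt2$, then $\log^2$ is strictly concave near $b=e^{r/\sqrt2}>e$. For small $t>0$, the two matrices $\diag(b\pm t,b\mp t,1,\ldots,1)$ lie in the interior of $B_r$, while their midpoint lies on its boundary. So $B_r$ is not convex.

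\textbf{(2) Computation.} Put $\xi=\eps/100$, and let $s$ be a multiple of $\xi$ in $(0,\sqrt2]$. The convex body $B_s$ lies between the Frobenius balls of radii $s/4$ and 4 about $I$. Numerical evaluation of $d$ gives a weak membership oracle for it. A convex function with an evaluation oracle can be weakly minimized over such a body in polynomial time \cite[Theorem 4.3.13]{gls}. Applying this to the 1-Lipschitz function $\dist(\cdot,K)$, we find a rational $Y_s$ with
\[
\dist(Y_s,B_s)\le\xi,\qquad\dist(Y_s,K)\le\dist(B_s,K)+\xi.
\]
These distances are in the Frobenius norm. Accept $s$ if $\dist(Y_s,K)\le6\xi$.

Every $s\ge d_*-\xi$ is accepted. This is clear for $s\ge d_*$. Otherwise, a minimizer $X$ is within $e^{\sqrt2}\xi<5\xi$ of $X^{s/d_*}\in B_s$. In particular, the largest grid value is accepted. Bisection finds an accepted $s$ that either equals $\xi$ or has a rejected predecessor, so $s\le d_*+\xi$. The matrix $\Pi(Y_s)$ is within $7\xi$ of $B_s$. Hence $\Pi(Y_s)\succeq I/5$ and $d(\Pi(Y_s))\le s+35\xi\le d_*+\eps$. \hfill$\square$

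\subsection{Proof of Theorems 2(b) and 3(a)}
\textbf{(1) Concave directions.} Write $\phi=\log^2$ and fix a rational $r>\sqrt2$. There are rationals $1<b_1<b_0$ and an integer $\kappa\ge c_2e^{2r}/r$, with $c_2>0$ absolute, such that
\[
\chi:=\frac{\phi'(b_1)-\phi'(b_0)}{b_0-b_1}>0,\qquad R:=\phi(b_0)+\kappa\phi(b_1)<r^2.
\]
For $r\le4$, take $\kappa=1$ and both numbers slightly above $e$. For $r>4$, take $\kappa=\lfloor e^{2r-2}/(4r)\rfloor$ and close rational approximations of $b_0=e^{r-1}$ and $b_1=\exp(2re^{1-r})<2$. These values satisfy $\phi'(b_1)>\log b_1>\phi'(b_0)$ and $R\le(r-1)^2+r<r^2$.

For $y\in\mathbb R^\kappa$ and $x\in\mathbb R$, put
\[
H(y)=\begin{pmatrix}b_0&y^\top\\y&b_1I_\kappa\end{pmatrix},\qquad J(x)=\begin{pmatrix}1&x\\x&1\end{pmatrix}.
\]
For small $y$, two eigenvalues of $H(y)$ move away from $b_0$ and $b_1$ by $\pm\|y\|^2/(b_0-b_1)+O_r(\|y\|^4)$. The others equal $b_1$. Thus
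\begin{equation}
d^2(H(y))=R-\chi\|y\|^2+O_r(\|y\|^4).\label{eq:star}
\end{equation}
The function $g(x)=d^2(J(x))=\phi(1+x)+\phi(1-x)$ is $O(x^2)$ near zero. On $(0,1)$ it has positive derivative and increases to infinity. Define $x_0\in(0,1)$ by $g(x_0)=r^2-R$, and put $x_1=\chi/g'(x_0)$. By bisection, both constants can be computed to $t$ bits in time $\poly(t)$.

\textbf{(2) A polytope above a paraboloid.} Take a formula with three literals per clause and, after padding, $N=\kappa p$ variables. Represent its variables by $s_{ij}\in[0,1]$, where $1\le i\le\kappa$ and $1\le j\le p$. Add variables $w_{ij}\in[0,1]$. Define linear forms by $y_{ip}=z_{ip}=0$ and
\[
y_{i,j-1}=\frac{3s_{ij}+y_{ij}}4,\qquad z_{i,j-1}=\frac{9s_{ij}+6w_{ij}+z_{ij}}{16}.
\]
They take values in $[0,1]$. Let $P$ be the polytope on which $w_{ij}\ge s_{ij}+y_{ij}-1$ and the literals of each clause sum to at least 1. A negated literal has value $1-s_{ij}$. The point $s\equiv1/2$, $w\equiv1$ belongs to $P$. On $P$,
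\[
s_{ij}y_{ij}-w_{ij}\le\min\{s_{ij}y_{ij},(1-s_{ij})(1-y_{ij})\}\le s_{ij}(1-s_{ij}).
\]
The last step averages the two terms with weights $1-s_{ij}$ and $s_{ij}$. Also,
\[
16(z_{i,j-1}-y_{i,j-1}^2)=9s_{ij}(1-s_{ij})-6(s_{ij}y_{ij}-w_{ij})+(z_{ij}-y_{ij}^2).
\]
With $y=(y_{i0})_i$ and $z=\sum_iz_{i0}$, it follows that
\[
z-\|y\|^2\ge3\sum_{i,j}16^{-j}s_{ij}(1-s_{ij}).
\]
A satisfying assignment with $w_{ij}=s_{ij}y_{ij}$ gives a point of $P$ with $z=\|y\|^2$. If the formula is unsatisfiable, every point of $P$ has some $s_{ij}\in[1/3,2/3]$, since otherwise rounding would satisfy all clauses. In that case $z-\|y\|^2\ge2\omega$ on $P$, where $\omega=16^{-p}/3$.

\textbf{(3) The instance.} Take rationals $\hat x_0,\hat x_1$ within $\omega^4$ of $x_0,x_1$. Let $K$ be the image of $P$ under the affine map
\[
W(s,w)=H(\omega y)\oplus J\big(\hat x_0+\hat x_1\omega^2(z-\omega)\big)\oplus\bigoplus_{i,j}\big(J(\omega^2s_{ij})\oplus J(\omega^2w_{ij})\big).
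\]
For large $p$, all these matrices are positive definite. The last blocks display $s$ and $w$, so $K$ has an explicit linear description of polynomial size.

This description can be put in the form (\ref{eq:ml}). An equality is a pair of inequalities. The vectors $e_i$ fix the diagonal, and the vectors $e_i+e_j$ then fix the zero entries. The remaining positions form disjoint stars, one for each block. Given a linear form in these entries, let $a$ equal 1 at each center and equal the corresponding coefficient at each leaf. Then $a^\top Wa$ is a known constant plus twice the form. All resulting bounds are positive, since $K$ contains a positive definite matrix and each inequality can be written as an upper bound.

By (\ref{eq:star}) and Taylor expansion of $g$, uniformly on $P$,
\[
d^2(W(s,w))=r^2+\chi\omega^2\big(z-\|y\|^2-\omega\big)+O_r(N\omega^4).
\]
Since $N\omega\to0$, large satisfiable formulas give $d_*^2\le r^2-\chi\omega^3/2$. Large unsatisfiable formulas give $d_*^2\ge r^2+\chi\omega^3/2$. This proves NP-hardness.

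Finally, take $\eps=c_r\omega^3$ for a small constant $c_r>0$. Run a proposed algorithm for its allotted time, check that its output is feasible, and evaluate $d$ within $\eps$. This decides the formula, even though Assumption 1 fails for unsatisfiable ones. Since $1/\eps=O_r(2^{12N/\kappa})$, Theorem 2(b) follows. The algorithm in Theorem 3(a) would decide 3-SAT in time $2^{12cN/c_2}\poly(N)$, contradicting ETH when $c<c_0c_2/12$. \hfill$\square$

\subsection{Proof of Theorem 3(b)}
A Label Cover instance consists of a bipartite graph $(V,E)$ without isolated vertices and maps $\pi_e:[q]\to[q]$, where $q\ge2$. An edge $e=(v,w)$ is satisfied if $\pi_e$ sends the label of $v$ to that of $w$. We use the theorem of Moshkovitz and Raz \cite{mr}: for every fixed $\sigma>0$, a 3-SAT formula of size $M$ reduces in polynomial time to an instance of size $M^{1+o(1)}$ with constant $q$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\sigma$ can be. We take $k=\lceil5C^2\rceil$ and $\sigma=1/(3k^2)$.

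\textbf{(1) The instance.} Use $n=q|V|$ coordinates $(v,i)$. Each edge $e=(v,w)$ has the following test vectors $c$, with targets $t_c$:
\begin{itemize}
\item all vectors with entries $\pm1$ on the block of one endpoint and zeros elsewhere, with $t_c=1$;
\item the vectors $e_{w,j}-\sum_{i\in\pi_e^{-1}(j)}e_{v,i}$ for $j\in[q]$, with $t_c=0$.
\end{itemize}
Let $T$ be diagonal, with value $\lceil\sqrt{\deg v}\rceil$ on the block of $v$. Put
\[
Z=\sum_v\lceil\sqrt{\deg v}\rceil^2\le8|E|,\qquad\ell=\lceil\sqrt n\log^2n\rceil,\qquad r=\lceil\log(1+\ell)\rceil.
\]
For each test, put $a_c=T^{-1}c$ and impose
\[
a_c^\top Wa_c=\|a_c\|^2+\ell t_c/Z.
\]
An edge has at most $3\cdot2^q$ tests. Each is supported on the two endpoint blocks and has squared norm at most $2q$. Therefore
\begin{equation}
\sum_{e\in E}\ \sum_{c\text{ a test of }e}a_ca_c^\top\preceq6q2^qI.\label{eq:frame}
\end{equation}

\textbf{(2) Completeness.} Let $x$ be the indicator vector of a labelling that satisfies all edges. Then $(c^\top x)^2=t_c$ for each test, and $\|Tx\|^2=Z$. So $W=I+(\ell/Z)Txx^\top T$ is feasible, and $d(W)=\log(1+\ell)\le r$.

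\textbf{(3) Soundness.} Suppose that $W$ is feasible and $d(W)\le Cr$. Write $W-I=A+B$, where $A\succeq0$ is the spectral part belonging to eigenvalues of $W$ above $\sqrt\ell$. For large $n$, its rank is at most $4C^2r^2/\log^2\ell\le k$. At most $C^2r^2$ eigenvalues of $W$ exceed $e$, and the others satisfy $|\lambda-1|\le2|\log\lambda|$. Hence
\[
\|B\|_1\le C^2r^2\sqrt\ell+2Cr\sqrt n=o(\ell).
\]
Write $(Z/\ell)T^{-1}AT^{-1}$ as the Gram matrix of vectors $u_{v,i}\in\mathbb R^k$. The error of a test is
\[
\Big|\big\|\textstyle\sum_{v,i}c_{v,i}u_{v,i}\big\|^2-t_c\Big|=(Z/\ell)\,|a_c^\top Ba_c|.
\]
By (\ref{eq:frame}), the errors sum to at most $6q2^q(Z/\ell)\|B\|_1=o(|E|)$. So for large $n$, at least half of the edges have all errors at most $\zeta=1/(4q^5)$. Call these edges good.

Give each vertex the list $\Lambda_v=\{i:\|u_{v,i}\|\ge1/(2q^2)\}$. At an endpoint $v$ of a good edge, averaging the sign tests with weights 1 and $c_{v,i}c_{v,i'}$ gives
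\[
\sum_i\|u_{v,i}\|^2\ge1-\zeta,\qquad|u_{v,i}^\top u_{v,i'}|\le\zeta/2\quad(i\ne i').
\]
The Gram matrix of the listed vectors is then strictly diagonally dominant. They are therefore independent, and $|\Lambda_v|\le k$.

On a good edge $e=(v,w)$, some $j$ has $\|u_{w,j}\|\ge1/q$, so $j\in\Lambda_w$. Its test gives
\[
\sum_{i\in\pi_e^{-1}(j)}\|u_{v,i}\|\ge1/q-\sqrt\zeta\ge1/(2q).
\]
Thus some $i\in\Lambda_v$ has $\pi_e(i)=j$. Choose labels independently and uniformly from the lists, using any label when a list is empty. In expectation, this satisfies a fraction at least $1/(2k^2)>\sigma$ of the edges. So the formula is satisfiable.

Finally, $e^{2r}=O(n\log^4n)\le M^{1+o(1)}$. The algorithm in the statement would decide 3-SAT in time $\exp(M^{1-\tau/2+o(1)})$, contradicting ETH. \hfill$\square$

\subsection{Common Bounds and Labelled Samples}
Both reductions can use $u=1$ and $l=2$. Multiply each $a_i$ by a rational approximation of $\sqrt{u/u_i}$ or $\sqrt{l/l_i}$, rounded so that its original bound is relaxed by at most $2^{-t}$. By the standard sensitivity bounds for rational linear systems \cite{schrijver}, every point of the relaxed polyhedron is within $2^{\poly(S)-t}$ of $K$. If $K$ is empty, it stays empty for some $t=\poly(S)$. A polynomial $t$ thus preserves both gaps, provided Appendix E is run with $C+1$ in place of $C$.

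Next, represent constraint $i$ by two samples $p_i$ and $p_i+a_i$. Give them one new label if $i\in C^+$, and two new labels if $i\in C^-$. Place different pairs at Euclidean distance at least $2e^{r/2}$ from each other. Every additional pair of samples is then dissimilar, and by (\ref{eq:ball}) its constraint holds throughout $B_r$. So completeness is preserved, and added constraints cannot harm soundness.

\end{document}
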